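\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\cov}{cov}

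\title{A short proof of the functional central limit theorem for the multivariate madogram with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The madogram measures the dependence between componentwise maxima and determines their extreme value copula. Boulin, Di Bernardino, Lalo\"e and Toulemonde proved a functional central limit theorem for two rank-based estimators of the madogram when entries are missing completely at random. Their proof rests on the limit theory of the hybrid copula process, and through it on the differentiability of the quantile map. We prove the same theorem directly, under the same assumptions. The main step is a two-sided inequality which comes from the monotonicity of the marginal empirical distribution functions. One application of it gives a uniform bound, a second gives a pointwise limit, and bounded convergence finishes the argument. From empirical process theory we quote only Donsker's theorem and the extended continuous mapping theorem.

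\smallskip
\noindent MSC2020 subject classifications: 60F17, 62D10, 62G20, 62G32.
\end{abstract}

\section{Introduction}\label{sec:intro}

Records of environmental extremes, such as annual rainfall maxima at several stations, seldom cover the same years. It is then natural to estimate each margin from its whole record, and the dependence from the years common to all stations. This paper concerns the limit theory of such a procedure for the madogram.

Consider a random vector $\bX=(X_1,\dots,X_d)$, $d\ge2$, with margins $F_1,\dots,F_d$ and an extreme value copula
\begin{equation}\label{eq:evc}
C(\bu)=\exp\{-\ell(-\ln u_1,\dots,-\ln u_d)\},\qquad \bu\in(0,1]^d,
\end{equation}
where $\ell$ is the stable tail dependence function. Put $U_j=F_j(X_j)$. Extending the bivariate madogram of \citet{naveau}, \citet{marcon} define, for $\bw$ in the unit simplex $\Delta^{d-1}$,
\begin{equation}\label{eq:mado}
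\nu(\bw)=\E\Big[\bigvee_{j=1}^d U_j^{1/w_j}-\frac1d\sum_{j=1}^d U_j^{1/w_j}\Big],
\end{equation}
with $u^{1/0}=0$ for $0<u<1$. They show that $\nu$ determines $\ell$. For complete data, they derive the limit law of its sample version from that of the empirical copula process, for which see \citet{segers12} and \citet{bv}. \citet{bdlt} treat data missing completely at random in the same way, starting from the theorem of \citet{segers15} on hybrid copula estimators. In both cases most of the work lies in the copula theorem. Its proof linearises the empirical quantile functions and then expands $C$ uniformly on the closed cube.

\paragraph{Main results}
We give a self-contained proof of Theorem 1 of \citet{bdlt}, restated as Theorem \ref{thm:main} below, which needs neither of these two steps. The estimators are integrals of the distribution function of the ranks along the curves $x\mapsto(x^{w_1},\dots,x^{w_d})$. It is therefore enough to know that the normalised error of this distribution function is bounded, and that it converges along convergent sequences in $(0,1]^d$. Both facts are read off from the single inequality \eqref{eq:bracket}. The missing entries are handled by moving them out of the unit interval, after which Donsker's theorem for an ordinary distribution function applies.

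Several devices are borrowed. The integral representation is that of \citet{marcon}. The division into a Donsker theorem and a deterministic statement follows \citet{bv} and \citet{segers15}, and our Lemma \ref{lem:donsker} is a form of Example 3.5 of the latter paper. Evaluating a monotone function at points shifted by $\varepsilon/\sqrt n$ is a classical way to study a sample quantile \citep{ghosh}, and related bracketing arguments are used for pseudo-observations by \citet{gr}. Convergence along sequences of points, with its consequences for integrals, is used for copula processes by \citet{bsv}. Our contribution is to combine these devices so that the copula theorem is no longer needed.

\paragraph{Notations}
Inequalities between vectors and the minimum $\wedge$ are componentwise. We write $\be_j$ for the $j$th unit vector, $\one=(1,\dots,1)$, $\one_j(t)=\one+(t-1)\be_j$ and $x^{\bw}=(x^{w_1},\dots,x^{w_d})$. The space $\ell^\infty(\mathcal X)$ of bounded functions on $\mathcal X$ carries the supremum norm, and $\rightsquigarrow$ is weak convergence as defined in \citet{vw}.

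Section \ref{sec:theory} introduces the estimators, states the theorem and compares our proof with the earlier ones. Section \ref{sec:conclusions} concludes. The proofs are in Appendix \ref{app:proofs}.

\section{Weak convergence of the madogram estimators with missing data}\label{sec:theory}

Let $(\bI_i,\bX_i)$, $i\ge1$, be independent copies of $(\bI,\bX)$, where $\bI$ takes values in $\{0,1\}^d$. The entry $X_{i,j}$ is observed if and only if $I_{i,j}=1$. Set
\[
p_j=\mathbb P(I_j=1),\qquad p_{jk}=\mathbb P(I_j=I_k=1),\qquad p=\mathbb P(\bI=\one)>0 .
\]
Among the first $n$ rows, $n_j=\sum_{i=1}^n I_{i,j}$ contain the $j$th entry and $N=\sum_{i=1}^n\ind{\bI_i=\one}$ are complete. An observed entry has scaled rank
\[
\widetilde U_{i,j}=\frac1{n_j+1}\sum_{k=1}^n I_{k,j}\ind{X_{k,j}\le X_{i,j}}\in(0,1).
\]

\begin{definition}[\citealp{bdlt}]\label{def:est}
Let $\lambda_1,\dots,\lambda_d$ be continuous real functions on $\Delta^{d-1}$ with $\lambda_j(\be_k)=\delta_{jk}$. The hybrid estimator of $\nu$ and its corrected version are
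\begin{align*}
\hat\nu_n^{\mathcal H}(\bw)&=\frac1N\sum_{i\le n:\,\bI_i=\one}\Big[\bigvee_{j=1}^d\widetilde U_{i,j}^{1/w_j}-\frac1d\sum_{j=1}^d\widetilde U_{i,j}^{1/w_j}\Big],\\
\hat\nu_n^{\mathcal H*}(\bw)&=\hat\nu_n^{\mathcal H}(\bw)-\frac{d-1}{d}\sum_{j=1}^d\lambda_j(\bw)\Big[\frac1N\sum_{i\le n:\,\bI_i=\one}\widetilde U_{i,j}^{1/w_j}-\frac{w_j}{1+w_j}\Big].
\end{align*}
\end{definition}

The values given to the estimators on $\{N=0\}$ do not matter, because this event has probability $(1-p)^n\to0$. The next two assumptions are those of \citet{bdlt}.

\begin{assumption}\label{ass:A}
The margins $F_1,\dots,F_d$ are continuous. For each $j$, the function $\ell$ has a continuous $j$th partial derivative $\dot\ell_j$ on $\{\mathbf x\in[0,\infty)^d:x_j>0\}$.
\end{assumption}

\begin{assumption}\label{ass:B}
The vectors $\bI$ and $\bX$ are independent.
\end{assumption}

We regard $C$ as a distribution function on $\R^d$. Since its margins are uniform,
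\begin{equation}\label{eq:lip}
|C(\bu)-C(\bv)|\le\sum_{j=1}^d|u_j-v_j|,\qquad \bu,\bv\in\R^d .
\end{equation}
By \eqref{eq:evc} and Assumption \ref{ass:A}, the partial derivative
\[
\dot C_j(\bu)=\frac{C(\bu)}{u_j}\,\dot\ell_j(-\ln u_1,\dots,-\ln u_d)
\]
exists and is continuous on $\{\bu\in(0,1]^d:u_j<1\}$. By \eqref{eq:lip} it is bounded by $1$. We put $\dot C_j(\bu)=0$ when $u_j=1$; this value will only ever be multiplied by zero.

Let $\G$ be the Brownian bridge associated with the law of $(\bI,\bX)$. It is the centred Gaussian process with $\cov(\G f,\G g)=\cov(f(\bI,\bX),g(\bI,\bX))$. For $\bu\in[0,1]^d$ and $t\in[0,1]$, define
\begin{equation}\label{eq:ab}
\alpha(\bu)=p^{-1}\G\big(\ind{\bU\le\bu,\,\bI=\one}-C(\bu)\ind{\bI=\one}\big),\qquad
\beta_j(t)=p_j^{-1}\G\big(\ind{U_j\le t,\,I_j=1}-t\ind{I_j=1}\big).
\end{equation}
These are the processes of \citet{bdlt}, because $\{U_j\le t\}$ and $\{X_j\le F_j^{\leftarrow}(t)\}$ differ by a null set, where $F_j^{\leftarrow}$ is the generalised inverse of $F_j$. We take their continuous versions (see Lemma \ref{lem:donsker}) and set
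\[
S_C(\bu)=\alpha(\bu)-\sum_{j=1}^d\dot C_j(\bu)\beta_j(u_j),\qquad \bu\in(0,1]^d .
\]

\begin{theorem}[\citealp{bdlt}]\label{thm:main}
Under Assumptions \ref{ass:A} and \ref{ass:B}, in $\ell^\infty(\Delta^{d-1})$ as $n\to\infty$,
\begin{align*}
\sqrt n\big(\hat\nu_n^{\mathcal H*}-\nu\big)\rightsquigarrow
\bigg(&\sum_{j=1}^d\frac{1+(d-1)\lambda_j(\bw)}{d}\int_0^1\big\{\alpha(\one_j(x^{w_j}))-\beta_j(x^{w_j})\big\}\,dx\\
&-\int_0^1S_C(x^{\bw})\,dx\bigg)_{\bw\in\Delta^{d-1}},
\end{align*}
and $\sqrt n(\hat\nu_n^{\mathcal H}-\nu)$ converges weakly to the same expression with every $\lambda_j$ replaced by $0$. Both limits are tight centred Gaussian processes. For $\bu,\bv\in[0,1]^d$, $s,t\in[0,1]$ and $j\ne k$,
\begin{align*}
\cov(\beta_j(s),\beta_j(t))&=p_j^{-1}(s\wedge t-st),\\
\cov(\beta_j(s),\beta_k(t))&=\frac{p_{jk}}{p_jp_k}\big\{C(\one_j(s)\wedge\one_k(t))-st\big\},\\
\cov(\alpha(\bu),\alpha(\bv))&=p^{-1}\{C(\bu\wedge\bv)-C(\bu)C(\bv)\},\\
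\cov(\alpha(\bu),\beta_j(t))&=p_j^{-1}\{C(\bu\wedge\one_j(t))-C(\bu)t\}.
\end{align*}
\end{theorem}

The third formula corrects a misprint in the original statement, which has $C(\bu)C(\bu)$ for $C(\bu)C(\bv)$.

\begin{remark}\label{rem:compare}
Between Donsker's theorem and the integral representation, the original proof passes through four steps:
\begin{enumerate}
\item[(i)] a transfer of path continuity from the scale of the data to the uniform scale \citep[Lemmas 4.1 and 4.2]{segers15};
\item[(ii)] the uniform linearisation of the empirical quantile functions \citep[Lemmas 4.3 and 4.4]{segers15};
\item[(iii)] an expansion of $C$ which is uniform on $[0,1]^d$ and treats strips along the boundary separately \citep[Lemma 4.5]{segers15}, after extending $\dot C_j$ to the faces $\{u_k=0\}$ \citep[Example 5.3]{segers12};
\item[(iv)] a comparison of the copula estimator built from quantiles with the one built from ranks.
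\end{enumerate}
The proofs of \citet[Proposition 3.1]{segers12} and \citet[Theorem 2.4]{bv}, which concern complete data, avoid (i). They still contain (iii), and they obtain (ii) from Kiefer's theorem and from the Hadamard differentiability of inversion, respectively. To apply them to ranks one also needs (iv). The proof of Lemma \ref{lem:main} below replaces all four steps. It works with the ranks themselves and inverts no function. It also needs no boundary strips, because the curves $x^{\bw}$, $0<x<1$, avoid the lower faces, and a coordinate tending to $1$ is not moved when $C$ is expanded.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The limit theorem for the hybrid madogram follows from Donsker's theorem by monotonicity, the mean value theorem and bounded convergence. The proof also shows which hypotheses matter. The functions $\lambda_j$ need only be bounded. The form \eqref{eq:evc} serves only to make $\dot C_j$ continuous on $\{\bu\in(0,1]^d:u_j<1\}$. The sampling scheme and Assumption \ref{ass:B} affect the limit only through Lemma \ref{lem:donsker}, so this is the statement to revisit for other mechanisms of missingness.

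\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of the main result}

Besides Slutsky's lemma, we use two results from \citet{vw}.

\emph{Donsker's theorem} (Examples 2.5.4 and 1.5.10 there). Let $\bV_1,\bV_2,\dots$ be independent copies of a random vector $\bV$ in $\R^d$ with continuous margins, and let $\G_nf=n^{-1/2}\sum_{i=1}^n\{f(\bV_i)-\E f(\bV)\}$. Then the process $\bv\mapsto\G_n\ind{\bV\le\bv}$ converges weakly in $\ell^\infty(\R^d)$ to a tight centred Gaussian process with the same covariance and with continuous paths.

\emph{The extended continuous mapping theorem} (Theorem 1.11.1 there). Let $\D_0,\D_1,\dots$ be subsets of a metric space, and let $\Phi$ on $\D_0$ and $\Phi_n$ on $\D_n$ be maps into a second metric space. Suppose that, along any subsequence of the integers, $z_n\in\D_n$ and $z_n\to z\in\D_0$ imply $\Phi_n(z_n)\to\Phi(z)$. If $Z_n\rightsquigarrow Z$, where $Z_n$ takes values in $\D_n$ and $Z$ is tight with values in $\D_0$, then $\Phi_n(Z_n)\rightsquigarrow\Phi(Z)$.

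After discarding a null set, the variables $U_{i,j}=F_j(X_{i,j})$ lie in $(0,1)$ and have no ties within a column. Define
\[
\hat H_n(\bu)=\frac1N\sum_{i=1}^n\ind{\bU_i\le\bu,\,\bI_i=\one},\quad \bu\in\R^d,\qquad
\hat G_{n,j}(t)=\frac1{n_j+1}\sum_{i=1}^n\ind{U_{i,j}\le t,\,I_{i,j}=1},\quad 0<t<1 .
\]
Put $\hat H_n=C$ if $N=0$, and $\hat G_{n,j}(t)=t$ for $t\notin(0,1)$. Then $\hat G_{n,j}$ is nondecreasing on $\R$, and
\begin{equation}\label{eq:rank}
\widetilde U_{i,j}=\hat G_{n,j}(U_{i,j})\quad\text{whenever }I_{i,j}=1 .
\end{equation}
Let $\alpha_n=\sqrt n(\hat H_n-C)$ and $\beta_{n,j}=\sqrt n(\hat G_{n,j}-\mathrm{id})$. The value of $\alpha_n$ at any point equals its value at the nearest point of $[0,1]^d$, and $\beta_{n,j}$ vanishes outside $(0,1)$. We extend $\alpha$ to $\R^d$ and $\beta_j$ to $\R$ by the same rules.

Let $\D=\ell^\infty(\R^d)\times\ell^\infty(\R)^d$. Let $\D_0$ consist of those $(a,b_1,\dots,b_d)\in\D$ whose components are continuous and satisfy $b_1(1)=\dots=b_d(1)=0$.

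\begin{lemma}\label{lem:donsker}
We have $Z_n=(\alpha_n,\beta_{n,1},\dots,\beta_{n,d})\rightsquigarrow Z=(\alpha,\beta_1,\dots,\beta_d)$ in $\D$. The limit is tight, centred and Gaussian, takes values in $\D_0$, and has the covariances listed in Theorem \ref{thm:main}.
\end{lemma}

The second lemma is deterministic. For $n\ge1$, let $\D_n$ be the set of $z_n=(a_n,b_{n,1},\dots,b_{n,d})\in\D$ such that $H_n=C+a_n/\sqrt n$ is a distribution function and each $G_{n,j}=\mathrm{id}+b_{n,j}/\sqrt n$ is nondecreasing. Given $z_n\in\D_n$, let $C_n$ be the distribution function of $(G_{n,1}(T_1),\dots,G_{n,d}(T_d))$, where $\mathbf T$ has distribution function $H_n$. Given $z=(a,b_1,\dots,b_d)\in\D_0$, let
\[
s(\bu)=a(\bu)-\sum_{j=1}^d\dot C_j(\bu)b_j(u_j).
\]
The function $s$ is bounded and continuous on $(0,1]^d$, since $|\dot C_j|\le1$ and $b_j(1)=0$. For $\bw$ in the whole cube $[0,1]^d$, put
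\[
\Phi_n(z_n)(\bw)=\int_0^1\sqrt n\,(C_n-C)(x^{\bw})\,dx,\qquad \Phi(z)(\bw)=\int_0^1s(x^{\bw})\,dx .
\]

\begin{lemma}\label{lem:main}
If $z_n\in\D_n$ and $z_n\to z\in\D_0$ along a subsequence of the integers, then $\Phi_n(z_n)\to\Phi(z)$ in $\ell^\infty([0,1]^d)$ along that subsequence.
\end{lemma}

Both lemmas are proved in Section \ref{app:aux}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We may work on $\{N\ge1\}$. For $\bw\in[0,1]^d$, let
\[
\hat m_n(\bw)=\frac1N\sum_{i\le n:\,\bI_i=\one}\ \bigvee_{j=1}^d\widetilde U_{i,j}^{1/w_j},\qquad m(\bw)=\E\bigvee_{j=1}^dU_j^{1/w_j}.
\]
For $\bu\in(0,1)^d$ and $0<x<1$, we have $\bigvee_ju_j^{1/w_j}\le x$ if and only if $\bu\le x^{\bw}$, even when some $w_j$ vanish. Thus
\[
\bigvee_{j=1}^du_j^{1/w_j}=1-\int_0^1\ind{\bu\le x^{\bw}}\,dx .
\]
Now $Z_n\in\D_n$, and by \eqref{eq:rank} the associated function $C_n$ is the empirical distribution function of the scaled ranks in the complete rows. Integrating the last display against $C_n$ and against $C$ gives $\sqrt n(\hat m_n-m)=-\Phi_n(Z_n)$. By the two lemmas and the extended continuous mapping theorem,
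\begin{equation}\label{eq:m}
\sqrt n(\hat m_n-m)\rightsquigarrow-\Phi(Z)=\Big(-\int_0^1S_C(x^{\bw})\,dx\Big)_{\bw}\quad\text{in }\ell^\infty([0,1]^d).
\end{equation}
At the weight vector $w_j\be_j$, the maxima defining $\hat m_n$ and $m$ reduce to their $j$th terms, and $m(w_j\be_j)=w_j/(1+w_j)$. Hence \eqref{eq:mado} and Definition \ref{def:est} give
\[
(\hat\nu_n^{\mathcal H*}-\nu)(\bw)=(\hat m_n-m)(\bw)-\sum_{j=1}^d\frac{1+(d-1)\lambda_j(\bw)}{d}\,(\hat m_n-m)(w_j\be_j),
\]
and the same holds for $\hat\nu_n^{\mathcal H}$ with $\lambda_j=0$. The right side is the image of $\hat m_n-m$ under a bounded linear map $\ell^\infty([0,1]^d)\to\ell^\infty(\Delta^{d-1})$, which we apply to \eqref{eq:m}. The limits have the stated form, because $x^{w_j\be_j}=\one_j(x^{w_j})$, while $C(\one_j(t))=t$ and $\beta_k(1)=0$ give $S_C(\one_j(t))=\alpha(\one_j(t))-\beta_j(t)$. They are bounded linear images of $Z$, so they are tight, centred and Gaussian.
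\end{proof}

\subsection{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:donsker}}]
Let $\bV=\bU+\one-\bI$, so that the missing entries are moved to $(1,2)$. The margins of $\bV$ are continuous. For $t\le1$, the event $\{U_j\le t,\,I_j=1\}$ equals $\{V_j\le t\}$, which is the orthant event $\{\bV\le(2,\dots,2,t,2,\dots,2)\}$. By Assumption \ref{ass:B}, the two functions to which $\G_n$ is applied below have mean zero. Therefore, for $N\ge1$, $\bu\in[0,1]^d$ and $0<t<1$,
\begin{align*}
\alpha_n(\bu)&=\frac nN\,\G_n\big(\ind{\bV\le\bu}-C(\bu)\ind{\bV\le\one}\big),\\
\beta_{n,j}(t)&=\frac n{n_j+1}\Big\{\G_n\big(\ind{V_j\le t}-t\ind{V_j\le1}\big)-\frac t{\sqrt n}\Big\}.
\end{align*}
The terms in $\G_n$ are bounded linear images of the single process $\bv\mapsto\G_n\ind{\bV\le\bv}$. Moreover $N/n\to p$ and $n_j/n\to p_j$ almost surely. Donsker's theorem and Slutsky's lemma now give joint convergence to tight versions of the processes \eqref{eq:ab}, continuous on $[0,1]^d$ and $[0,1]$. Since $\beta_j(0)=\beta_j(1)=0$, their extensions lie in $\D_0$.

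For a nonempty set $J\subseteq\{1,\dots,d\}$, put $I_J=\prod_{j\in J}I_j$ and $\xi_{J,\bu}=I_J(\ind{\bU\le\bu}-C(\bu))/\E I_J$. Then $\alpha(\bu)=\G\xi_{\{1,\dots,d\},\bu}$ and $\beta_j(t)=\G\xi_{\{j\},\one_j(t)}$. By Assumption \ref{ass:B},
\[
\cov(\xi_{J,\bu},\xi_{K,\bv})=\frac{\E I_{J\cup K}}{\E I_J\,\E I_K}\,\{C(\bu\wedge\bv)-C(\bu)C(\bv)\},
\]
which contains the four formulas.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:main}}]
Let $\bu,\bv\in\R^d$ and $\varepsilon>0$, and write $\bv^\pm=\bv\pm\varepsilon\one/\sqrt n$. Suppose that
\begin{equation}\label{eq:cond}
\big|\sqrt n(v_j-u_j)+b_{n,j}(v_j^\pm)\big|<\varepsilon\quad\text{for all $j$ and both signs.}
\end{equation}
Since $\sqrt n\{G_{n,j}(v_j^\pm)-u_j\}=\sqrt n(v_j-u_j)+b_{n,j}(v_j^\pm)\pm\varepsilon$, we have $G_{n,j}(v_j^-)<u_j<G_{n,j}(v_j^+)$. By monotonicity,
\[
T_j\le v_j^-\ \Longrightarrow\ G_{n,j}(T_j)\le u_j\ \Longrightarrow\ T_j\le v_j^+,
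\]
so that $H_n(\bv^-)\le C_n(\bu)\le H_n(\bv^+)$. With \eqref{eq:lip}, this gives
\begin{equation}\label{eq:bracket}
a_n(\bv^-)-d\varepsilon\ \le\ \sqrt n\,\{C_n(\bu)-C(\bv)\}\ \le\ a_n(\bv^+)+d\varepsilon .
\end{equation}

\emph{A uniform bound.} Let $M$ exceed all the norms $\|a_n\|_\infty$ and $\|b_{n,j}\|_\infty$. Then \eqref{eq:cond} holds with $\bv=\bu$ and $\varepsilon=M$, so $\sqrt n\,|C_n-C|\le(d+1)M$ everywhere.

\emph{A pointwise limit.} Let $\bu_n\to\bu$ in $(0,1]^d$, and put $v_{n,j}=u_{n,j}-b_j(u_j)/\sqrt n$. Fix $\varepsilon>0$. As $\bv_n^\pm\to\bu$, and $z_n$ converges uniformly to a continuous limit, $b_{n,j}(v_{n,j}^\pm)\to b_j(u_j)$ and $a_n(\bv_n^\pm)\to a(\bu)$. So the pair $(\bu_n,\bv_n)$ satisfies \eqref{eq:cond} for large $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:bracket}, we obtain
\[
\sqrt n\,\{C_n(\bu_n)-C(\bv_n)\}\to a(\bu).
\]
Since $b_j(1)=0$, the points $\bu_n$ and $\bv_n$ differ only in coordinates $j$ with $u_j<1$. For such $j$, the derivative $\dot C_j$ exists and is continuous on a neighbourhood of $\bu$ in $(0,1]^d$. The mean value theorem, applied to one coordinate at a time, gives
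\[
\sqrt n\,\{C(\bv_n)-C(\bu_n)\}\to-\sum_{j=1}^d\dot C_j(\bu)b_j(u_j).
\]
Adding the two limits, $\sqrt n\,(C_n-C)(\bu_n)\to s(\bu)$.

\emph{Integration.} If the lemma were false, compactness would give a further subsequence and points $\bw_n\to\bw$ in $[0,1]^d$ with $|\Phi_n(z_n)(\bw_n)-\Phi(z)(\bw_n)|$ bounded away from zero. But $x^{\bw_n}\to x^{\bw}$ in $(0,1]^d$ for every $x\in(0,1)$. By the two preceding steps and the continuity of $s$, bounded convergence shows that $\Phi_n(z_n)(\bw_n)$ and $\Phi(z)(\bw_n)$ both tend to $\Phi(z)(\bw)$, a contradiction.
\end{proof}

\end{document}
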